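# Nine-neighbor degeneracies and the limits of point-group constructions for atom-centered descriptors

Claude

*Autonomous unpublished manuscript*

**Abstract.** Many machine-learning models of matter describe the surroundings of an atom by counting the shapes formed by ν of its neighbors. Domina and Ceriotti recently found noncongruent environments for which these counts agree through ν = 7. We construct two environments of identical atoms whose O(3)-invariant correlations agree through ν = 9, at every radial and angular resolution. A pair with only 838 neighbors already reaches ν = 8, and allowing the atomic weights 1 and 2 raises the order to ν = 12. We also prove that nine is optimal for identical atoms whenever the clusters are matched by the operations of a point group, finite or axial. Within this class, seven is optimal when parity-odd invariants are retained, and twelve is optimal for rational weights and axial groups. The constructions are explicit and every proof can be checked by hand.

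## I. Introduction

A local model of an atomic property sees an environment only through its descriptors. If two environments that are not related by symmetry have the same descriptors, no amount of training can separate them. This makes it important to know the resolving power of the neighbor-density correlations that underlie SOAP and the atomic cluster expansion [1–3].

Pozdnyakov *et al.* showed that correlations of two and three neighbors are incomplete [4]. Domina and Ceriotti [5] went much further by connecting the question to the reconstruction of cyclic patterns. Their strongest example is a pair of planar rings, with 9912 atoms each, that agree on all clusters of up to seven neighbors. To our knowledge, this is the highest order reported for a degeneracy that does not depend on truncating the basis. Their bound on the underlying construction left room for orders eight and nine.

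We show that orders eight and nine can be reached, but only by leaving the plane. We then determine exactly how far any construction based on a point group can go. The main text gives the examples and their mechanism, and the supplementary material contains the proofs.

## II. Atom-centered descriptors

An *environment* is a finite set of neighbors in $\mathbb R^3\setminus\{0\}$, with the central atom at the origin. We identify it with the function $x$ that gives the weight of each neighbor and vanishes elsewhere. Weights equal one unless stated otherwise. Other scalar weights are used in practice to encode chemical species [6]. Two environments are *congruent* if an element of $O(3)$ maps one to the other, preserving weights.

Every order-$\nu$ density correlation has the form

$$
B(x)=\sum_{r_1,\dots,r_\nu}F(r_1,\dots,r_\nu)\,x(r_1)\cdots x(r_\nu). \tag{1}
$$

The kernel $F$ contains the cutoff, the basis functions and the coupling coefficients. It is $O(3)$-invariant for reflection-even features, and only $SO(3)$-invariant for parity-odd ones.

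For a subgroup $H\subset O(3)$, the *$H$-deck of order $\nu$* assigns to each $H$-orbit of ordered $\nu$-tuples the sum of $x(r_1)\cdots x(r_\nu)$ over that orbit. Repeated points are allowed. Equal $H$-decks give equal decks for every larger group, and equal features (1) for every $H$-invariant kernel. For a finite group $G$, the deck carries the same information as the *moment*

$$
M^G_\nu(x)(r_1,\dots,r_\nu)=\sum_{g\in G}x(gr_1)\cdots x(gr_\nu), \tag{2}
$$

since corresponding entries differ by the order of a stabilizer. Groups act on environments by $(gx)(r)=x(g^{-1}r)$.

The group $D_{\infty h}$ acts on azimuth and height by

$$
(\theta,z)\mapsto(\varepsilon\theta+\theta_0,\ \eta z),\qquad \varepsilon,\eta=\pm1 .
$$

Its proper rotations, those with $\varepsilon\eta=1$, form $D_\infty$. Restricting $\theta_0$ to multiples of $2\pi/N$ gives the finite groups $D_{Nh}$ and $D_N$. A group is *axial* if it is conjugate to a subgroup of $D_{\infty h}$.

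Most earlier work on decks concerns translations. Grünbaum and Moore proved that order six determines a rational function on a cyclic group up to translation [7]. Pebody treated multisets in all finite abelian groups [8] and patterns on odd cycles [9]; see also Refs. [10–12]. Finite subsets of the plane are determined up to rigid motion by their 18-decks [13]. The recent bounds of Hordan *et al.* [14] concern polynomial degree in the atomic coordinates, which is a different quantity from $\nu$.

## III. Degenerate structures for high-order correlations

**Theorem 1.** *There are noncongruent pairs of environments with the following properties.*

*(a) Each has 20802 neighbors of unit weight. Their $O(3)$-decks agree through order 9 and differ at order 10. Their $SO(3)$-decks agree through order 7.*

*(b) Each has 838 neighbors of unit weight. Their $O(3)$-decks agree through order 8 and differ at order 9.*

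*(c) All weights are 1 or 2. Their $O(3)$-decks agree through order 12, and their $SO(3)$-decks agree through order 9.*

### A. Five channels on a prism

Let $N=13860=4\cdot9\cdot5\cdot7\cdot11$. For $j=1,\dots,5$, *channel $j$* is the set $\Omega_j$ of sites

$$
\big(R_j\cos(2\pi s/N),\ R_j\sin(2\pi s/N),\ zh_j\big),\qquad s\in\mathbb Z_N,\quad z=\pm1 .
$$

Channels 1, 4 and 5 are equatorial rings, with $h_j=0$. Channels 2 and 3 are pairs of parallel rings, with $h_j>0$. The radii $R_j>0$ and the heights are otherwise arbitrary, provided that the five distances from the center are distinct. The group $D_{Nh}$ acts by $(s,z)\mapsto(\varepsilon s+t,\eta z)$.

**Table I.** The environment $x$ of Theorem 1(a). The last two columns are used in the proof, with $T=45045$.

| $j$ | occupied sites | atoms | $p_j$ | $g_j(s,z)$ |
|---|---|---|---|---|
| 1 | $s\equiv0,1 \pmod 4$ | 6930 | 2 | $(-s,-z)$ |
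| 2 | $s\equiv z \pmod 7$ | 3960 | 7 | $(T-s,\,z)$ |
| 3 | $s\equiv(-1)^sz \pmod{11}$ | 2520 | 11 | $(T-s,-z)$ |
| 4 | $s\equiv-1,0,1 \pmod 9$ | 4620 | 3 | $(s+8008,\,z)$ |
| 5 | $s\equiv0,1,2 \pmod{15}$ | 2772 | 5 | $(s,z)$ |

The second environment $x'$ differs only in channel 5, where it occupies $s\equiv-2,-1,0\pmod{15}$.

To map $x$ onto $x'$, an element of $D_{Nh}$ would have to meet one condition for each channel:

$$
\varepsilon=(-1)^t,\qquad \varepsilon=\eta,\qquad \varepsilon=\eta(-1)^t,\qquad 3\mid t,\qquad 3\mid t+\varepsilon+1 . \tag{3}
$$

The first three force $\varepsilon=1$, and the last two force $\varepsilon=-1$. Any four channels can nevertheless be matched: $g_j$ matches all except channel $j$.

A single atom cannot reveal the mismatch in the remaining channel. Rotations by multiples of $2\pi/p_j$ preserve the other channels, while averaging over them makes channel $j$ uniform. We call this group of rotations the *mask* of the channel. A cluster that detects the difference must therefore contain two atoms from each channel, or ten in all.

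### B. Smaller and weighted pairs

For Theorem 1(b), take $N=420$ and replace the moduli 7 and 11 in channels 2 and 3 by 3 and 5. Drop channel 5. In channel 4, occupy $s\equiv0,1,3\pmod7$ for $x$ and $s\equiv0,-1,-3\pmod 7$ for $x'$. The number of neighbors is $210+280+168+180=838$. Three atoms are needed to see the orientation of the last channel, so the first difference occurs at order $2+2+2+3=9$.

For Theorem 1(c), take $N=90090$ and keep channels 4 and 5 of the first pair. Let $\gamma_p(s)=\pm1$ when $s\equiv\pm1\pmod p$, and $\gamma_p(s)=0$ otherwise. In both environments, give the sites of channels 1, 2 and 3 the weights

$$
1+(-1)^s\gamma_{13}(s),\qquad 1+z\,\gamma_7(s),\qquad 1+(-1)^sz\,\gamma_{11}(s), \tag{4}
$$

where weight zero means an empty site. Each of these channels now hides its sign from pairs of atoms as well. No difference is visible below order $3+3+3+2+2=13$.

### C. The highest order attainable with a point group

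In all three pairs, the clusters are matched by elements of an axial group. The same is true of the cyclic pairs of Ref. [5] and their three-dimensional lifts. The next result gives the exact limit of this mechanism.

**Theorem 2.** *Let $H$ be a closed subgroup of $O(3)$ that does not contain $SO(3)$. Two environments are congruent if their $H$-decks agree through the following order:*

| | $H\subset SO(3)$ | any $H$ |
|---|---|---|
| unit weights | 8 | 10 |
| rational weights, $H$ axial | 10 | 13 |

*None of the four entries can be lowered.*

There is no restriction on the number of atoms or rings, and the azimuths need not be rational multiples of $2\pi$. For planar environments the assumption on $H$ can be removed.

**Corollary.** *A unit-weight environment contained in a plane through its center is determined up to congruence by its $O(3)$-decks through order 8.*

Indeed, any environment with the same decks is planar, because all its triples have zero Gram determinant. Rotate both into the equatorial plane. Congruent tuples in this plane are related by an element of $D_\infty$, so Theorem 2 applies.

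The seven-neighbor pair of Ref. [5] thus has the highest possible order among all planar pairs of unit weight.

## IV. Origins of the ingredients

Distributing small patterns over coprime factors of a ring is the idea behind the large cyclic examples of Ref. [5]. The 13-point example of that paper also uses a parity argument in which a cluster must touch every block. Our construction combines these two ideas with the independent signs supplied by $D_{Nh}$.

The compatibility of any four of the conditions (3) has a counterpart in invariant theory. Domokos introduced the *Helly dimension* of a group to study families of cosets whose small subfamilies intersect although the whole family does not [15,16]. The masks double the number of atoms needed to detect such a family. The weights (4) are modeled on the order-six examples of Grünbaum and Moore [7].

The upper bound starts from the Fourier and Galois methods of Refs. [7,8], including their use of sums of two or three units modulo $N$. A bound for translations alone is not enough here, since a reflection can conceal a phase difference. We therefore also control how two phase tests can be merged into one short test. The polyhedral groups are handled by the standard halving argument for logarithmic reconstruction bounds [17].

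## V. Conclusions

Reflection-even correlations of nine neighbors, or ten bodies with the center included, do not determine an environment of identical atoms. With two integer weights, correlations of twelve neighbors do not suffice either. These orders are optimal for the classes in Theorem 2.

The scope of the results has two limits. For unit weights with parity-odd features retained, we do not exceed the order seven of Ref. [5], and we prove that no point-group construction can. Also, we do not claim that order ten is complete for the unrestricted $O(3)$-decks. Theorem 2 shows that a counterexample would need a different mechanism: the isometries matching its clusters would have to generate a group whose closure contains $SO(3)$.

---

# Supplementary material

## S1. Proof of Theorem 1

Let $G$ be a finite group preserving each of the disjoint channels $\Omega_j$. Let $x,x'$ be supported on their union, and write $x^j,x'^j$ for the restrictions to $\Omega_j$.

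**Lemma 1.** *Suppose that for every $j$ in a set $J$ of channels there are $g_j\in G$, a subgroup $L_j\subset G$ and an integer $q_j\ge1$ such that:*

1. *$g_jx^i=x'^i$ for all $i\ne j$;*
2. *$L_j$ preserves $x'^i$ for all $i\neq j$;*
3. *$g_jx^j$ and $x'^j$ have equal $L_j$-moments at all orders below $q_j$.*

*Then $M_k^G(x)=M_k^G(x')$ for all $k<\sum_{j\in J}q_j$.*

*Proof.* Fix $r_1,\dots,r_k$. For some $j\in J$, fewer than $q_j$ of these points lie in $\Omega_j$. Since $M_k^G(x)=M_k^G(g_jx)$, it suffices to compare $v=g_jx$ with $v=x'$ in

$$
|L_j|\,M_k^G(v)(r_1,\dots,r_k)=\sum_{g\in G}\ \sum_{u\in L_j}\ \prod_{i=1}^k v(ugr_i).
$$

By 1 and 2, each factor with $r_i\notin\Omega_j$ equals $x'(gr_i)$ for both choices of $v$. The sum over $u$ of the remaining factors is an $L_j$-moment of order below $q_j$. It is the same for both choices by 3. ∎

Throughout, $L_j$ is the group of shifts of $s$ by multiples of $N/p_j$. It is normal in $D_{Nh}$.

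**Equality of the decks in (a).** We check the three conditions with $G=D_{Nh}$.

The number $T$ is congruent to 1 modulo 4 and is divisible by 9, 5, 7, 11 and 13. Hence $g_1,g_2,g_3$ all negate $s$ modulo the odd moduli. They preserve channel 4 and carry $x^5$ to $x'^5$. Moreover:

- $g_2$ and $g_3$ act as $s\mapsto1-s$ modulo 4, so they preserve channel 1.
- $g_1$ and $g_3$ negate $z$, so they preserve channel 2.
- $g_1$ and $g_2$ negate $(-1)^sz$, so they preserve channel 3.

The shift 8008 is divisible by $4\cdot7\cdot11\cdot13$ and is congruent to $-2$ modulo 15. Thus $g_4$ preserves channels 1–3 and carries $x^5$ to $x'^5$. The case $g_5$ is immediate, and condition 1 follows.

The channels have periods $4,7,22,9,15$ in $s$. Each $N/p_j$ is divisible by the periods of the other four channels, which gives condition 2.

Every $L_j$-orbit in $\Omega_j$ contains exactly one atom, in either environment. For $j=1$ the orbit runs through $s,s+2$ modulo 4. For $j=2,3$ it runs through all residues modulo $p_j$, with $z$ and the parity of $s$ fixed. For $j=4,5$ it runs through a class modulo 3 inside $\mathbb Z_9$ or $\mathbb Z_{15}$. By normality of $L_j$, the same property holds for $g_jx^j$. Condition 3 therefore holds with $q_j=2$.

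Lemma 1 gives equal $D_{Nh}$-decks through order 9. All the $g_j$ except $g_2$ are proper rotations. Taking $G=D_N$ and $J=\{1,3,4,5\}$ gives equal $D_N$-decks through order 7.

**A ten-atom cluster that separates the pair.** Select the following atoms of $x$:

| channel | 1 | 2 | 3 | 4 | 5 |
|---|---|---|---|---|---|
| atoms | $s=0,1$ | $(1,1),\ (-1,-1)$ | $(1,-1),\ (-1,1)$ | $s=\pm1$ | $s=0,2$ |

Suppose that $Q\in O(3)$ maps all ten to atoms of $x'$. It preserves distances from the center, and hence channels. The two atoms in channel 1 span the equatorial plane and are mapped to equatorial sites. Therefore $Q\in D_{Nh}$, say $Q(s,z)=(\varepsilon s+t,\eta z)$.

- Channel 1 requires $\{t,t+\varepsilon\}\equiv\{0,1\}\pmod 4$, so $\varepsilon=(-1)^t$.
- Channel 2 requires $t\pm\varepsilon\equiv\pm\eta\pmod7$, so $\varepsilon=\eta$.
- Channel 3 requires $t\pm\varepsilon\equiv\pm\eta(-1)^t\pmod{11}$, so $\varepsilon=\eta(-1)^t$.

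Multiplying the three identities gives $\varepsilon=1$. Channel 4 now requires $t\equiv0\pmod9$, and channel 5 requires $t\equiv-2\pmod{15}$. These conditions are incompatible modulo 3. The cluster does not occur in $x'$, so the environments are noncongruent and their $O(3)$-decks differ at order 10.

**The pair in (b).** Use $(p_1,\dots,p_4)=(2,3,5,7)$, the same $g_1,g_2,g_3$, and the identity for $g_4$. The periods are $4,3,10,7$. Conditions 1 and 2, and condition 3 with $q_1=q_2=q_3=2$, follow as above. A subset of $\mathbb Z_7$ and its negative have the same size and the same multiset of differences, so we may take $q_4=3$. The decks agree through order 8.

The six atoms selected above from channels 1–3 again force $\varepsilon=1$. Add the atoms $s=0,1,3$ of channel 4. No shift maps them into $\{0,-1,-3\}$ modulo 7, because the cyclic gap sequences are $(1,2,4)$ and $(1,4,2)$. This nine-atom cluster separates the pair.

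**The pair in (c).** Use $(p_1,\dots,p_5)=(13,7,11,3,5)$ and the $g_j$ of Table I. The periods are $26,7,22,9,15$, and condition 2 holds as before. For $j\le3$, write the weight (4) as $1+\psi_j\gamma_{p_j}$. Since $\gamma_p$ is odd, direct substitution shows that $g_1,g_2,g_3$ each preserve the other two weighted channels. On its own channel, $g_j$ produces $1-\psi_j\gamma_{p_j}$. The checks involving $g_4$, $g_5$ and channels 4 and 5 are unchanged.

On each $L_j$-orbit, $\psi_j$ is constant and $\gamma_{p_j}$ sums to zero. The terms linear in $\psi_j\gamma_{p_j}$ therefore drop out of the first and second $L_j$-moments, and the quadratic term is insensitive to its sign. We may take $(q_1,\dots,q_5)=(3,3,3,2,2)$. Lemma 1 gives equal $D_{Nh}$-decks through order 12. Omitting channel 2 from $J$ gives equal $D_N$-decks through order 9.

A congruence would again belong to $D_{Nh}$. The atoms of weight 2 in channel 1 are those with $s\equiv(-1)^s\pmod{13}$. The images of $s=14$ and $s=-1$ must satisfy $t\pm\varepsilon\equiv\pm(-1)^t\pmod{13}$, so $\varepsilon=(-1)^t$. The atoms of weight 2 in channels 2 and 3 obey the rules of Table I. The contradiction obtained in (a) applies. This completes the proof of Theorem 1. ∎

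Since the equalities were established for $D_{Nh}$ and $D_N$, pairs (a) and (c) also show that no entry in Theorem 2 can be lowered. The remaining sections prove the upper bounds.

## S2. Reduction to finite prismatic groups

A closed subgroup of $O(3)$ that does not contain $SO(3)$ is either axial or polyhedral. In the latter case its order is at most 120.

**Polyhedral groups.** Suppose that unit-weight environments $x,x'$ lie in different $H$-orbits. The union of the two orbits consists of at most 240 binary functions. Choose a site where these functions disagree, keep those taking the less frequent value, and repeat. After at most seven steps, one function remains.

A product of at most seven factors $v(r)$ or $1-v(r)$ is thus nonzero on exactly one member $v$ of the union. Its average over $H$ separates $x$ from $x'$. This average is a constant plus a linear combination of moments of order at most seven. Order seven therefore suffices.

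**Axial groups.** Enlarge $H$ to $K=D_{\infty h}$, or to $K=D_\infty$ if $H\subset SO(3)$. Collect the azimuths of all off-axis atoms of both environments into a point $\boldsymbol\theta$ of a torus. Whether two tuples of atoms are $K$-equivalent depends only on their cylindrical radii, their heights, and which relations

$$
\theta_b-\varepsilon\theta_a=\theta_{b'}-\varepsilon\theta_{a'}
$$

hold. There are finitely many such relations.

Every point in the closed subgroup generated by $\boldsymbol\theta$ satisfies all the relations that $\boldsymbol\theta$ satisfies. Points of finite order are dense in this subgroup, as in any closed subgroup of a torus. Choose one close enough to $\boldsymbol\theta$ that no further relation of the displayed form holds.

Replacing the azimuths by this point keeps distinct atoms distinct and preserves the $K$-equivalence of tuples of every length. It therefore changes neither deck equality nor $K$-congruence. All azimuths are now multiples of $2\pi/N$ for some $N$, and $K$-equivalent tuples are equivalent under $G=D_{Nh}$ or $G=D_N$, respectively.

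It remains to treat these finite groups. We regard the environments as vectors indexed by a finite $G$-invariant set $\Omega$, and assume $x\neq0$. Let $A\subset G$ be the subgroup with $\varepsilon=1$, whose elements we call *translations*. Then

$$
A\cong\mathbb Z_N\times\mathbb Z_2\quad\text{or}\quad A\cong\mathbb Z_N,\qquad G=A\cup\iota A,\qquad \iota a\iota^{-1}=a^{-1},
$$

where $\iota$ is the half-turn $(\theta,z)\mapsto(-\theta,-z)$.

## S3. Phases left undetermined at order four

**Spectrum and multipliers.** Write the character group $\widehat A$ additively and decompose

$$
x=\sum_\chi x_\chi,\qquad x_\chi=\frac1{|A|}\sum_{a\in A}\overline{\chi(a)}\,ax,\qquad ax_\chi=\chi(a)x_\chi .
$$

Let $\Sigma=\{\chi:x_\chi\ne0\}$. For a prime $\ell$, let $\chi_\ell$ denote the component of $\chi$ whose order is a power of $\ell$.

Since $x$ is rational, a Galois automorphism sends $x_\chi$ to $x_{u\chi}$ for each $u$ coprime to $|A|$. By the Chinese remainder theorem, $\Sigma$ is stable under multiplying any one component $\chi_\ell$ by an integer prime to $\ell$. In particular, it contains the character $\chi^*$ obtained from $\chi\in\Sigma$ by negating $\chi_3$.

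A *relation* is a sequence $m=(\chi^1,\dots,\chi^k)$ in $\Sigma$ with sum zero. We have

$$
M_k^A(x)=|A|\sum_{m}x_{\chi^1}\otimes\cdots\otimes x_{\chi^k}, \tag{S1}
$$

where the sum runs over relations of length $k$. Distinct sequences of characters contribute to independent subspaces.

Call a rational vector $y$ a *partner* of $x$ if their $A$-moments agree through order four. Order two gives $y_\chi\otimes\overline{y_\chi}=x_\chi\otimes\overline{x_\chi}$. Thus $y$ has the same spectrum, and

$$
y_\chi=\omega(\chi)x_\chi,\qquad \omega(-\chi)=\omega(\chi)^{-1}\qquad(\chi\in\Sigma).
$$

Put $\omega(m)=\prod_i\omega(\chi^i)$. By (S1), the order-$k$ moments agree exactly when $\omega(m)=1$ for all relations of length $k$. The relations of length four show that

$$
\varphi(\chi-\chi')=\omega(\chi)/\omega(\chi')
$$

is well defined on $\Sigma-\Sigma$.

Translating $y$ by $a$ multiplies $\varphi(\lambda)$ by $\lambda(a)$ and leaves $\omega(m)$ unchanged for every relation. Every character of an $\ell$-subgroup of $\widehat A$ is evaluation at an element of $A$ of $\ell$-power order. We can therefore remove such characters from $\varphi$ independently at different primes.

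**A normal form.** For each $\ell$, choose $\tau_\ell$ of largest order among the $\chi_\ell$ with $\chi\in\Sigma$. For odd $\ell$, the $\ell$-part of $\widehat A$ is cyclic, so every $\chi_\ell$ lies in $\langle\tau_\ell\rangle$.

Let $V$ be the group generated by the components $\chi_2$, and put $D=\langle2\tau_2\rangle$. The doubles of all elements in the 2-part of $\widehat A$ form a cyclic 2-group, whose subgroups are nested. Hence $2V=D$. The quotient $V/D$ is a vector space over $\mathbb F_2$ of dimension at most two, and at most one if $A$ is cyclic.

**Lemma 2.** *After translating $y$, we have $\varphi=1$ on $D$ and on $\langle\tau_\ell\rangle$ for every $\ell\ge5$. Moreover,*

$$
\varphi(d\tau_3)=\xi^{[d]}
$$

*for a constant $\xi$, where $[d]\in\{-1,0,1\}$ is the residue of $d$ modulo 3. If $\tau_3=0$, then $\xi=1$.*

*Proof.* Write $\tau=\tau_\ell$, and choose $\tau+\alpha\in\Sigma$ with $\alpha_\ell=0$. For $u,v$ prime to $\ell$,

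$$
\varphi((u-v)\tau)=\omega(u\tau+\alpha)/\omega(v\tau+\alpha).
$$

Consequently $\varphi(d\tau)\varphi(d'\tau)=\varphi((d+d')\tau)$ whenever some $v$ makes $v$, $v+d$ and $v+d+d'$ all prime to $\ell$. Such a $v$ always exists for $\ell\ge5$. It exists for $\ell=2$ if $d,d'$ are even, and for $\ell=3$ if $3\mid d'$.

Thus $\varphi$ is a character on $\langle\tau_\ell\rangle$ for $\ell\ge5$, on $D$, and on $\langle3\tau_3\rangle$. Remove these characters by translation. The identity for $3\mid d'$ then shows that $\varphi(d\tau_3)$ depends only on $d$ modulo 3. Set $\xi=\varphi(\tau_3)$ and use $\varphi(-\lambda)=\varphi(\lambda)^{-1}$. ∎

The normal form has two consequences.

**(N1)** Multiplying $\chi_\ell$ by an integer $u$ prime to $\ell$ does not change $\omega(\chi)$, provided that $u\equiv1\pmod3$ when $\ell=3$.

**(N2)** If $\xi^3=1$, then $\varphi$ is a character on $\langle\tau_3\rangle$, and a further translation gives $\xi=1$. The proviso in (N1) then disappears. In particular $\omega(-\chi)=\omega(\chi)$, so $\omega$ takes only the values $\pm1$.

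**Test families.** A *test family of type $(a,b)$* consists of relations $m_i$ of length at most $a$ and relations $m_{ij}$ of length at most $b$, depending only on $x$. Every partner $y$ under consideration must satisfy:

**(T1)** $\omega(m_{ij})=\omega(m_i)/\omega(m_j)$.

**(T2)** If $\omega(m_i)=1$ for all $i$, then $y$ is a translate of $x$.

Both properties are unaffected by translation, so they can be checked in the normal form.

**Lemma 3.** *For binary $x$ and binary partners, there is a test family of type $(6,10)$. If $A$ is cyclic, the empty family suffices.*

*Proof. The prime 3.* We first show that $\xi^3=1$. Assume $\tau_3\ne0$. Choose $a\in A$ of 3-power order with $\tau_3(a)=\zeta=e^{2\pi i/3}$. For $j=0,1$, put

$$
f_j=\sum_{\chi(a)=\zeta^j}x_\chi=\tfrac13\big(x+\zeta^{-j}ax+\zeta^{-2j}a^2x\big).
$$

At each site, $3f_0$ equals $0,1,2$ or $3$. The corresponding values of $(3f_1)^3$ are $0,1,-1,0$. Since $f_1\neq0$,

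$$
\sum_{r\in\Omega}f_1(r)^3\big(1-2f_0(r)\big)=\tfrac1{81}\,\#\{r:f_1(r)\ne0\}>0 .
$$

Expand the left side in the $x_\chi$. A pointwise product of components sums to zero over $\Omega$ unless its characters sum to zero. There is therefore a relation $m$ of length three or four in which three entries have $\chi(a)=\zeta$ and any remaining entry has $\chi(a)=1$.

Negating all its 3-components gives another relation $m^*$. Hence

$$
1=\omega(m)/\omega(m^*)=\prod_{\chi\in m}\varphi(2\chi_3)=\xi^{-3}.
$$

By (N2), we may assume $\xi=1$ and $\omega=\pm1$.

*The prime 2.* Let $\Lambda$ be the set of elements of $\Sigma-\Sigma$ of 2-power order. Then $D\subset\Lambda\subset V$. By (N1), for $\lambda\in\Lambda$ and odd $u$ we have $u\lambda\in\Lambda$ and $\varphi(u\lambda)=\varphi(\lambda)$.

Choose $\lambda_1,\dots,\lambda_n\in\Lambda$, with $n\le2$, whose images form a basis of the span of $\Lambda$ in $V/D$. Each $\lambda\in\Lambda$ determines a set $J(\lambda)$ with $\lambda+\sum_{j\in J(\lambda)}\lambda_j\in D$. Define the sign

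$$
\delta(\lambda)=\varphi(\lambda)\prod_{j\in J(\lambda)}\varphi(\lambda_j).
$$

A zero sum of $k$ elements of $\Lambda$ gives a relation of length $2k$, on replacing each term $\chi-\chi'$ by the pair $\chi,-\chi'$. The value of $\omega$ on this relation is the product of the $k$ values of $\varphi$. We use this to construct $m_\lambda$, of length at most six, with $\omega(m_\lambda)=\delta(\lambda)$.

- If $|J(\lambda)|\le1$, complete $\lambda+\sum_{j\in J(\lambda)}\lambda_j$ to a zero sum with one element of $D$, on which $\varphi=1$.
- If $|J(\lambda)|=2$, then $\lambda_1,\lambda_2$ generate $V$, since they generate $V/2V$. One of their doubles, say $2\lambda_1$, generates the cyclic 2-group $D$. Thus $\lambda+u\lambda_1+\lambda_2=0$ for some odd $u$, and we use this sum.

To construct $m_{\lambda\mu}$, take $\lambda$, $\mu$, and the $\lambda_j$ with $j$ in the symmetric difference of $J(\lambda)$ and $J(\mu)$. Complete their sum with one element of $D$. There are at most five terms, so the length is at most ten. The value is $\delta(\lambda)\delta(\mu)=\delta(\lambda)/\delta(\mu)$, which proves (T1).

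If $A$ is cyclic, every $\lambda\in\Lambda\setminus D$ generates $V$ and is an odd multiple of $\lambda_1$. In that case $\delta=1$ automatically.

*The remaining signs.* Suppose that $\delta=1$ throughout $\Lambda$. Then $\varphi$ on $\Lambda$ is the restriction of a character of $V/D$. Translate so that $\varphi=1$ on $\Lambda$; this retains the normal form with $\xi=1$. Now $\omega(\chi)=\pm1$ depends only on the odd-order part of $\chi$.

Let $S$ be the set of odd-order parts for which $\omega=-1$, and let $A_{\rm odd}$ be the subgroup of elements of odd order. Then

$$
|A_{\rm odd}|\,(x-y)=2\sum_{a\in A_{\rm odd}}c(a)\,ax,\qquad c(a)=\sum_{\alpha\in S}\overline{\alpha(a)} .
$$

By (N2), $S$ is Galois-stable. Each $c(a)$ is thus a rational algebraic integer, and hence an integer. As $|A_{\rm odd}|$ is odd, every entry of $x-y$ is even. Both vectors are binary, so $x=y$. This proves (T2). ∎

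**Lemma 4.** *For rational $x$ and rational partners, there is a test family of type $(9,12)$. If $A$ is cyclic, there is one of type $(6,9)$.*

*Proof.* Given $\chi\in\Sigma$ and an odd integer $k$, form three elements of $\Sigma$ by multiplying the odd-order part of $\chi$ by $1,1,-2$ and its 2-component by $1,-1,k$, respectively. This *triple* has sum $k\chi_2$. By (N1), the product of its multipliers is $\omega(\chi)^3$.

Choose $\beta_1,\dots,\beta_n\in\Sigma$ whose 2-components form a basis of $V/D$. If $V\ne0$, take the 2-component of $\beta_1$ to be $\tau_2$. Let $J(\chi)$ index the expansion of $\chi_2$ in this basis.

For $m_\chi$, concatenate the triples of $\chi$ and of the $\beta_j$ with $j\in J(\chi)$. Their sum lies in $D$. If $1\in J(\chi)$, adjust $k$ in the triple of $\beta_1$ to make the sum zero. Otherwise append a pair representing the required element of $D$; its multipliers have product one. The length is at most nine, or six if $A$ is cyclic, and

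$$
\omega(m_\chi)=\omega(\chi)^3\prod_{j\in J(\chi)}\omega(\beta_j)^3. \tag{S2}
$$

For $m_{\chi\chi'}$, use the triples of $\chi$, of $-\chi'$, of $\beta_j$ for $j\in J(\chi)\setminus J(\chi')$, and of $-\beta_j$ for $j\in J(\chi')\setminus J(\chi)$. Cancel their sum through the triple of $\pm\beta_1$ if it is present, and with an appended pair otherwise. The length is at most twelve, or nine if $A$ is cyclic, and (T1) holds.

Suppose that all values (S2) equal one. Choose $\chi$ with $\chi_3=\tau_3$. Comparing (S2) for $\chi$ and $\chi^*$ gives $1=\varphi(2\tau_3)^3=\xi^{-3}$. By (N2), we may assume $\omega=\pm1$. Equation (S2) now says that

$$
\omega(\chi)=\prod_{j\in J(\chi)}\omega(\beta_j)\qquad(\chi\in\Sigma).
$$

The right side is a character of $V/D$ evaluated at $\chi_2$. Hence $\omega(\chi)=\chi(a)$ for some $a\in A$, and $y=ax$. ∎

## S4. Including the half-turn

**Lemma 5.** *Suppose that $x$ has a test family of type $(a,b)$, with $a\ge4$, for binary or for rational partners. Let $x'$ be a vector of the same class. If the $G$-moments of $x$ and $x'$ agree through order $\nu=\max(a+4,b)$, then $x'\in Gx$.*

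*Proof.* Every $G$-invariant polynomial on $\mathbb R^\Omega$ of degree at most $\nu$ takes the same value at $x$ and $x'$, because averaging a monomial over $G$ gives a moment. Call an $A$-invariant polynomial $P$ *odd* if $P(\iota v)=-P(v)$. Each $A$-invariant polynomial is the sum of a $G$-invariant polynomial and an odd one, neither of larger degree. The product of two odd polynomials is $G$-invariant.

*Case 1: some odd $P$ of degree at most four has $P(x)\ne0$.* Since $\nu\ge8$, we have $P(x')^2=P(x)^2$. Replacing $x'$ by $\iota x'$ if necessary, assume $P(x')=P(x)$.

For every odd $Q$ of degree at most $a$, equality of the values of $PQ$ gives $Q(x')=Q(x)$. The $A$-moments therefore agree through order $a$. Thus $x'$ is a partner that passes every test $m_i$, and (T2) makes it a translate of $x$.

*Case 2: all odd polynomials of degree at most four vanish at $x$.* Their squares show that they also vanish at $x'$. Hence $\iota x$, $x'$ and $\iota x'$ are all partners of $x$. Denote their multipliers by $\kappa$, $\omega$ and $\omega'$, respectively.

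The identity $(\iota v)_\chi=\iota(v_{-\chi})$ gives $\omega'=\kappa/\omega$. Also $M_k^G(v)=M_k^A(v)+M_k^A(\iota v)$. Comparing components in (S1) yields $1+\kappa(m)=\omega(m)+\omega'(m)$, or

$$
\big(1-\omega(m)\big)\big(1-\omega'(m)\big)=0 \tag{S3}
$$

for every relation $m$ of length at most $\nu$.

Suppose that neither $x'$ nor $\iota x'$ is a translate of $x$. By (T2), there are $i,j$ with $\omega(m_i)\ne1$ and $\omega'(m_j)\ne1$. Equation (S3) forces $\omega'(m_i)=\omega(m_j)=1$. By (T1),

$$
\omega(m_{ij})=\omega(m_i)\ne1,\qquad \omega'(m_{ij})=\omega'(m_j)^{-1}\ne1 .
$$

This contradicts (S3), because $m_{ij}$ has length at most $b\le\nu$. ∎

For unit weights, Lemma 3 supplies type $(6,10)$ for $D_{Nh}$. For $D_N$, it supplies the empty family, which has type $(4,8)$. Lemma 5 gives the orders 10 and 8. For rational weights, Lemma 4 supplies types $(9,12)$ and $(6,9)$, giving the orders 13 and 10. Together with Secs. S1 and S2, this proves Theorem 2. ∎

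## References

1. A. P. Bartók, R. Kondor, and G. Csányi, Phys. Rev. B **87**, 184115 (2013).
2. M. J. Willatt, F. Musil, and M. Ceriotti, J. Chem. Phys. **150**, 154110 (2019).
3. R. Drautz, Phys. Rev. B **99**, 014104 (2019).
4. S. N. Pozdnyakov *et al.*, "Incompleteness of atomic structure representations," Phys. Rev. Lett. **125**, 166001 (2020).
5. M. Domina and M. Ceriotti, "Using large language models to probe the limits of atom-centered structural descriptors," arXiv:2607.26984 (2026).
6. M. Gastegger *et al.*, J. Chem. Phys. **148**, 241709 (2018).
7. F. A. Grünbaum and C. C. Moore, "The use of higher-order invariants in the determination of generalized Patterson cyclotomic sets," Acta Cryst. A **51**, 310 (1995).
8. L. Pebody, "The reconstructibility of finite abelian groups," Combin. Probab. Comput. **13**, 867 (2004).
9. L. Pebody, "Reconstructing odd necklaces," Combin. Probab. Comput. **16**, 503 (2007).
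10. T. Keleti and M. N. Kolountzakis, "On the determination of sets by their triple correlation in finite cyclic groups," Online J. Anal. Comb. **1** (2006).
11. W. R. Casper and B. Orozco, "Reconstructing gridded data from higher autocorrelations," arXiv:2503.21022 (2025).
12. A. Agulnick and T. Busick-Warner, "Higher-order autocorrelations on finite abelian groups," arXiv:2604.13310 (2026).
13. L. Pebody, A. J. Radcliffe, and A. D. Scott, "Finite subsets of the plane are 18-reconstructible," SIAM J. Discrete Math. **16**, 262 (2003).
14. S. Hordan, H. Derksen, M. Petrache, and N. Dym, "Degree bounds for separating polynomial and neural invariants for point clouds," arXiv:2610.26612 (2026).
15. M. Domokos, "Typical separating invariants," Transform. Groups **12**, 49 (2007).
16. M. Domokos and E. Szabó, "Helly dimension of algebraic groups," J. London Math. Soc. **84**, 19 (2011).
17. N. Alon, Y. Caro, I. Krasikov, and Y. Roditty, "Combinatorial reconstruction problems," J. Combin. Theory B **47**, 153 (1989).
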